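\documentclass[11pt]{amsart}

\usepackage{amsfonts,amssymb,amsthm,mathtools,hyperref}
\usepackage[margin=1.25in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\n}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\DeclareMathOperator{\var}{Var}

\title[A short proof of eigenvalue rigidity]{A short proof of eigenvalue
rigidity for truncations of random unitary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Meckes and Stewart proved concentration inequalities for the eigenvalue
counting function of an $m\times m$ block of an $n\times n$ Haar unitary
matrix, and for its individual bulk eigenvalues listed in spiral order, with
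constants depending on $\alpha=\frac mn$. We give a short proof of these
inequalities, which also removes a logarithmic factor from their exponents.
Starting from the joint eigenvalue density, we use Hadamard's inequality to
replace the eigenvalues by independent points, and we count those points by
tossing a coin.
\end{abstract}

\maketitle

\section{Introduction}

Fix integers $1\le m<n$, and write $\alpha=\frac mn$ and $d=n-m$. Deleting
the last $d$ rows and columns of a Haar-distributed $n\times n$ unitary matrix
leaves a truncation $U_m$, whose eigenvalues $\lambda_1,\dots,\lambda_m$ lie
almost surely in the open unit disc $\D$. By work of \.Zyczkowski and Sommers
\cite{ZS} and Petz and R\'effy \cite{PR}, as $n\to\infty$ with $\alpha$ fixed
their empirical distribution approaches the measure with density
\[
\frac{1-\alpha}{\pi\alpha(1-|z|^2)^2},\qquad |z|<\sqrt\alpha .
\]
Meckes and Stewart quantified this approximation in \cite{MS1}. In \cite{MS2}
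they passed to the microscopic scale, adapting the approach of Meckes and
Meckes \cite{MM} to the Ginibre ensemble. The aim of this note is to prove the
main results of \cite{MS2} more simply, and in a slightly stronger form. The
symbol $C_\alpha$ stands for a positive constant that depends only on $\alpha$
and need not be the same at each occurrence.

\medskip

We first describe the spiral order of \cite{MM}. For real $\rho\ge0$ let
\[
r_\rho=\frac{\rho}{\sqrt{d+\rho^2}} .
\]
The circles of radii $r_1,r_2,\dots$ cut $\D$ into annuli. Points are ordered
first by annulus, and within an annulus by $\arg z\in(0,2\pi]$. We encode this
order in a \emph{spiral coordinate}: $S(0)=0$, and for $z\ne0$,
\[
S(z)=i^2+\frac{\arg z}{2\pi}(2i+1)\qquad\text{if } r_i\le|z|<r_{i+1},
\quad i=0,1,2,\dots
\]
The level sets of $S$ have area zero, so almost surely the eigenvalues can be
labeled so that $S(\lambda_1)<\dots<S(\lambda_m)$. This labeling is used
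throughout. For an integer $i\ge1$ and $0\le\theta\le2\pi$, let
$\n_{i,\theta}$ be the number of eigenvalues in
\[
A_{i,\theta}=\{|z|<r_i\}\cup\{r_i\le|z|<r_{i+1},\ 0<\arg z<\theta\}.
\]
Up to a null set, this is $\{S<i^2+\frac{\theta}{2\pi}(2i+1)\}$. Finally, let
$\epsilon_m=\sqrt{\frac{2\log(m+1)}{m}}$, and call $i\ge1$ a \emph{bulk index}
if
\begin{equation}\label{E:bulk}
i\le\sqrt m\left(1-\frac{\epsilon_m}{1-\alpha(1-\epsilon_m)}\right)^{1/2},
\qquad\text{or equivalently}\qquad r_i^2\le\alpha(1-\epsilon_m).
\end{equation}

The first theorem concerns the counting function.

\begin{thm}\label{T:counting}
Let $1\le i\le\sqrt m$ be an integer, $0\le\theta\le2\pi$, and $t>0$. If $i$
is a bulk index, or if $t\ge\frac{10i}{\sqrt{1-\alpha}}$, then
\[
\P\left[\left|\n_{i,\theta}-i^2-\frac{\theta}{2\pi}(2i+1)\right|\ge t\right]
\le 2e\exp\left[-\min\left\{\frac{t^2}{C_\alpha i},\frac t4\right\}\right].
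\]
For $i=1$, the probability is also at most $2e^2e^{-t/4}$ for every $t>0$.
\end{thm}

Given $2\le p\le m$, put $l=\lceil\sqrt p\,\rceil$ and $q=p-(l-1)^2$. The
predicted location of $\lambda_p$ is
\[
\tilde\lambda_p=r_{l-1}e^{2\pi\ii q/(2l-1)},
\]
which satisfies $S(\tilde\lambda_p)=p$. The second theorem says that bulk
eigenvalues stay near these locations.

\begin{thm}\label{T:individual}
Let $2\le p\le m$, and suppose that $l=\lceil\sqrt p\,\rceil$ is a bulk index.
With $D=\sqrt{n-m+(l-1)^2}$,
\[
\P\left[|\lambda_p-\tilde\lambda_p|\ge\frac sD\right]\le
\begin{cases}
2\exp\left[-\dfrac{s^2}{C_\alpha l}\right], & 0<s\le2\pi(l-1);\\[10pt]
\exp\left[-\dfrac{s^2}{10}\right], & s>2\pi(l-1).
\end{cases}
\]
The probability is zero when $s>2D$.
\end{thm}

Integrating these tails gives a variance bound.

\begin{cor}\label{T:variance}
For $p$ as in Theorem \ref{T:individual},
\[
\var(\lambda_p)\le\E|\lambda_p-\tilde\lambda_p|^2\le C_\alpha\frac{\sqrt p}{n}.
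\]
\end{cor}

These statements imply Theorems 2 and 3 and Corollary 4 of \cite{MS2}. The
bounds there have $i\sqrt{\log i}$, $l\sqrt{\log l}$ and $\sqrt{p\log(p+1)}$
in place of $i$, $l$ and $\sqrt p$, and a constant depending on $\alpha$ in
place of $\frac1{10}$. Outside the bulk, the counting estimate there has the
more restrictive hypothesis $t>\frac{12}{1-\alpha}\sqrt{2m\log(m+1)}$. The
last sentence of Theorem \ref{T:counting} covers the case $\log i=0$.

\begin{rem}
The definition of the order printed in \cite{MS2} compares the moduli
themselves, not the annuli containing them. The order above is the one
described by the explicit formula for $A_{i,\theta}$ in that paper and used in
its proofs. The distinction matters. If the eigenvalues were sorted by
modulus, rotation invariance would make $\arg\lambda_p$ uniform, so that
$\P[|\lambda_p-\tilde\lambda_p|\ge r_{l-1}]\ge\frac12$, and the rigidity
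estimate would fail at $s=l-1$ for large $l$.
\end{rem}

The overall route, from means and variances to the counting function and then
to single eigenvalues, is that of \cite{MM,MS2}. The savings come in three
places. Hadamard's inequality compares the eigenvalues with independent points
(Lemma \ref{L:hadamard}); this replaces the four double integrals for the
variance in \cite{MS2}, as well as the Bernoulli representation theorem of
\cite{HKPV}. The means and variances for the independent points are then all
read off from one integer-valued random variable (Lemma \ref{L:moments}).
Lastly, one deterministic inequality (Lemma \ref{L:spiral}) replaces the
geometric case analysis.

Several ingredients have been used before. For centered discs, the reduction
to independent points is Kostlan's observation \cite{Kos}, in the general form
given in \cite{HKPV}. The resulting formulas underlie precise asymptotics for
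disc counts \cite{FL,ABE}, and \cite{ABE} includes truncated unitary matrices;
see \cite{MMO} for the asymptotic number variance of random normal matrices in
more general sets. A negative binomial variable and its Chernoff bound appear
in the estimate of the mean in \cite{MS2}. For the Ginibre ensemble, a
variance bound without a logarithm is already in \cite{MM}.

\section{Means and Variances}

The only fact about $U_m$ that we need is the formula of \cite[Section V]{ZS}:
its unordered eigenvalues have joint density on $\D^m$ proportional to
$\prod_{j<k}|z_j-z_k|^2\prod_j(1-|z_j|^2)^{d-1}$. Equivalently, the density is
\begin{equation}\label{E:density}
\frac1{m!}\Big|\det\big[\phi_j(z_k)\big]_{j,k=1}^m\Big|^2,
\qquad \phi_j(z)=c_jz^{j-1}(1-|z|^2)^{\frac{d-1}{2}},
\end{equation}
where $c_j>0$ normalizes $\phi_j$ in $L^2(\D)$. Integration over the argument
shows that the $\phi_j$ are orthogonal on every disc centered at $0$.

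Let $Z_1,\dots,Z_m$ be \emph{independent} points of $\D$, with $Z_j$ having
density $|\phi_j|^2$, and let $\M_A$ be the number of them in a set $A$. In
this section we estimate the mean and variance of
$\M_{i,\theta}=\M_{A_{i,\theta}}$.

For an integer $k\ge1$, toss a coin that shows heads with probability $r_k^2$,
and let $Y_k$ be the number of heads before the $d$th tail. This is a sum of
$d$ independent geometric variables, each of mean $r_k^2/(1-r_k^2)=k^2/d$, so
\begin{equation}\label{E:negbin}
\E Y_k=k^2,\qquad \var(Y_k)=k^2\left(1+\frac{k^2}{d}\right),\qquad
\E\,2^{-Y_k}=\left(1+\frac{k^2}{2d}\right)^{-d}.
\end{equation}
The density of $|Z_j|^2$ is proportional to $y^{j-1}(1-y)^{d-1}$, which is the
law of the $j$th smallest of $j+d-1$ independent uniform variables on $[0,1]$.
Hence $\P[|Z_j|<r_k]$ is the probability of at least $j$ heads in $j+d-1$
tosses; that is,
\begin{equation}\label{E:coin}
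\P[|Z_j|<r_k]=\P[Y_k\ge j].
\end{equation}

\begin{lemma}\label{L:moments}
Let $1\le i\le\sqrt m$ be an integer and $0\le\theta\le2\pi$, and set
\[
x=i^2+\frac{\theta}{2\pi}(2i+1),\qquad b=x-\E\M_{i,\theta},\qquad
v=\var(\M_{i,\theta}).
\]
Then $b$ and $v$ both lie between $0$ and $\frac{5i}{\sqrt{1-\alpha}}$. If $i$
is a bulk index, then also $b^2\le C_\alpha i$.
\end{lemma}

\begin{proof}
Let $Y$ have the law of $Y_{i+1}$ with probability $\frac{\theta}{2\pi}$, and
the law of $Y_i$ otherwise. Then $\E Y=x$. Since the law of $Z_j$ is rotation
invariant, \eqref{E:coin} gives $\P[Z_j\in A_{i,\theta}]=\P[Y\ge j]$.
Therefore
\[
v=\sum_{j=1}^m\P[Y\ge j]\,\P[Y<j]
\le\sum_{j=1}^{i^2}\P[Y<j]+\sum_{j>i^2}\P[Y\ge j]=\E|Y-i^2|,
\]
and, because $i^2\le m$,
\[
b=\sum_{j>m}\P[Y\ge j]=\E(Y-m)_+\le\E\big[|Y-i^2|\ind{\{Y>m\}}\big].
\]
For $k\in\{i,i+1\}$ we have $k\le2i$ and $0\le k^2-i^2\le3i$, so by
\eqref{E:negbin},
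\[
\E(Y_k-i^2)^2\le9i^2+16i^2\left(1+\frac md\right)\le\frac{25i^2}{1-\alpha}.
\]
The same bound holds for $Y$, and the Cauchy--Schwarz inequality yields
\begin{equation}\label{E:bv}
v\le\frac{5i}{\sqrt{1-\alpha}},\qquad
b^2\le\frac{25i^2}{1-\alpha}\,\P[Y>m].
\end{equation}
This proves the first claim.

Now let $i$ be a bulk index, and write $\epsilon=\epsilon_m$. For
$k\in\{i,i+1\}$ we have $r_k^2\le r_i^2+\frac{3i}{d}$, so \eqref{E:bulk} gives
$nr_k^2\le m(1-\epsilon)+\frac{3\sqrt m}{1-\alpha}$. If $Y_k>m$, then the
number $H$ of heads in the first $n=m+d$ tosses exceeds $m$. Apply Markov's
inequality to $(1+\epsilon)^H$, and use
$\log(1+\epsilon)\ge\epsilon-\frac{\epsilon^2}{2}$:
\begin{align*}
\P[Y_k>m]\le\frac{(1+\epsilon r_k^2)^n}{(1+\epsilon)^m}
&\le\exp\left[-\frac{m\epsilon^2}{2}+\frac{3\epsilon\sqrt m}{1-\alpha}\right]\\
&\le\exp\left[-\frac{m\epsilon^2}{4}+\frac{9}{(1-\alpha)^2}\right]
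=\frac{C_\alpha}{\sqrt{m+1}}.
\end{align*}
Thus $\P[Y>m]\le C_\alpha/i$, and the second claim follows from \eqref{E:bv}.
\end{proof}

\section{Concentration}

Write $\n_A$ for the number of eigenvalues of $U_m$ in $A$. Two classical
facts about determinants show that any Chernoff bound for $\M_A$ holds for
$\n_A$ as well.

\begin{lemma}\label{L:hadamard}
For every measurable $A\subseteq\D$ and every real $u$,
\[
\E e^{u\n_A}\le\E e^{u\M_A}.
\]
If $A$ is a disc centered at $0$, then $\n_A$ and $\M_A$ have the same law.
\end{lemma}

\begin{proof}
Expanding the determinant in \eqref{E:density} and its conjugate, and
integrating term by term (Andr\'eief's identity), we get
\[
\E e^{u\n_A}=\det G,\qquad
G_{jk}=\int_{\D}e^{u\ind{A}}\,\phi_j\overline{\phi_k}.
\]
The Gram matrix $G$ is positive semidefinite, so Hadamard's inequality gives
\[
\det G\le\prod_{j=1}^mG_{jj}=\prod_{j=1}^m\E e^{u\ind{A}(Z_j)}=\E e^{u\M_A}.
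\]
For a centered disc $G$ is diagonal, and equality holds for every $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:counting}]
Let $x,b,v$ be as in Lemma \ref{L:moments}, and let $0\le u\le1$. Since
$e^y\le1+y+y^2$ for $|y|\le1$, a Bernoulli variable $\xi$ satisfies
$\E e^{\pm u(\xi-\E\xi)}\le e^{u^2\var(\xi)}$. By Lemma \ref{L:hadamard} and
the independence of the $Z_j$, it follows that
$\E e^{\pm u(\n_{i,\theta}-\E\M_{i,\theta})}\le e^{u^2v}$. Markov's inequality
then gives
\begin{equation}\label{E:chernoff}
\P\big[|\n_{i,\theta}-x|\ge t\big]\le2\exp\big[-ut+ub+u^2v\big].
\end{equation}
If $i$ is a bulk index, then $ub\le1+u^2b^2\le1+C_\alpha iu^2$. If
$t\ge\frac{10i}{\sqrt{1-\alpha}}$, then $ub\le\frac{ut}{2}$. In either case the
exponent in \eqref{E:chernoff} is at most $1-\frac{ut}{2}+Vu^2$ with
$V=C_\alpha i$. Taking $u=\min\{\frac{t}{4V},1\}$ makes this at most
\[
1-\frac{ut}{4}=1-\min\left\{\frac{t^2}{16V},\frac t4\right\},
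\]
as required. For $i=1$ we have $b\le x\le4$ and
$v\le\E\M_{1,\theta}\le x\le4$, and the last assertion follows from
\eqref{E:chernoff} with $u=\frac14$.
\end{proof}

To pass to individual eigenvalues, we show that the spiral coordinate controls
the distance to a predicted location.

\begin{lemma}\label{L:spiral}
Let $2\le p\le m$, $l=\lceil\sqrt p\,\rceil$ and $D=\sqrt{d+(l-1)^2}$. For
every $z\in\D$,
\[
D\,|z-\tilde\lambda_p|\le2+8\,|S(z)-p|.
\]
\end{lemma}

\begin{proof}
If $h$ is increasing and concave on $[0,\infty)$ with $h(0)=0$, then among the
chords of its graph with an endpoint at $y_0>0$, the one from the origin is
steepest:
\begin{equation}\label{E:chord}
|h(y)-h(y_0)|\le\frac{h(y_0)}{y_0}\,|y-y_0|\qquad(y\ge0).
\end{equation}
This applies to $\rho\mapsto r_\rho$. It also applies to the function $g$ that
interpolates linearly between the values $g(i^2)=i$, $i=0,1,2,\dots$, and
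which satisfies $g(y)\le\sqrt y$.

Let $x=S(z)$ and write $|z|=r_\rho$. By the definition of $S$,
\[
z=r_\rho e^{2\pi\ii g(x)},\quad |\rho-g(x)|\le1,\qquad\qquad
\tilde\lambda_p=r_{l-1}e^{2\pi\ii g(p)},\quad |l-1-g(p)|\le1.
\]
Put $\Delta=|g(x)-g(p)|$. As $r_{l-1}=\frac{l-1}{D}$, \eqref{E:chord} gives
\[
|z-\tilde\lambda_p|\le|r_\rho-r_{l-1}|+2\pi r_{l-1}\Delta
\le\frac{|\rho-(l-1)|+2\pi(l-1)\Delta}{D}
\le\frac{2+\big(1+2\pi(l-1)\big)\Delta}{D}.
\]
By \eqref{E:chord} again, $\Delta\le|x-p|/\sqrt p$. Since
$1+2\pi(l-1)\le8\sqrt p$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:individual}]
Let $F$ be the event that $|\lambda_p-\tilde\lambda_p|\ge s/D$. Both points
lie in $\D$, so $\P[F]=0$ for $s>2D$.

\smallskip\noindent\textbf{Small $s$.}
Let $s\le2\pi(l-1)$. We may assume that $s\ge4$, since otherwise the claimed
bound exceeds $1$ once $C_\alpha\ge16$. Put $t=s/16$. By Lemma \ref{L:spiral},
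$F$ implies $|S(\lambda_p)-p|\ge t$. Almost surely on $F$, then, either
$\{S<p-t\}$ contains at least $p$ eigenvalues, or $\{S<p+t\}$ contains fewer
than $p$. Because $t<l-1$, both numbers $p\pm t$ lie between $1$ and
$(l+1)^2$. Each therefore equals $i^2+\frac{\theta}{2\pi}(2i+1)$ for some
$\theta\in[0,2\pi]$ and some bulk index $i\le l$. Applying Theorem
\ref{T:counting} twice, and using $t<l$ once more,
\[
\P[F]\le4e\exp\left[-\min\left\{\frac{t^2}{C_\alpha l},\frac t4\right\}\right]
\le16\exp\left[-\frac{s^2}{C_\alpha l}\right].
\]
The inequality $\P[F]\le\P[F]^{1/4}$ turns the factor $16$ into $2$, at the
cost of enlarging $C_\alpha$.

\smallskip\noindent\textbf{Large $s$.}
Let $s>2\pi(l-1)$ and $k=\lfloor s\rfloor-(l-1)$. Since $l\le2(l-1)$,
\[
k\ge5(l-1),\qquad k>s-l\ge\frac{2s}{3},\qquad p\le4(l-1)^2\le\frac{k^2}{6}.
\]
On $F$, the triangle inequality gives $1>|\lambda_p|\ge k/D\ge r_k$. We may
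thus assume that $k^2<D^2\le d+\frac{k^2}{25}$, and in particular that
$k^2\le2d$. Moreover, on $F$ every eigenvalue in the disc $B=\{|z|<r_k\}$
precedes $\lambda_p$, so $\n_B<p$. By Lemma \ref{L:hadamard}, $\n_B$ has the
law of $\M_B$, and $\M_B<p$ forces one of $Z_1,\dots,Z_p$ to lie outside $B$.
Hence by \eqref{E:coin}, Markov's inequality and \eqref{E:negbin},
\[
\P[F]\le\sum_{j=1}^p\P[Y_k\le j-1]\le\sum_{j=1}^p2^{j-1}\,\E\,2^{-Y_k}
\le2^p\left(1+\frac{k^2}{2d}\right)^{-d}.
\]
Since $1+y\ge2^y$ for $0\le y\le1$, we conclude that
\[
\P[F]\le2^{p-k^2/2}\le2^{-k^2/3}\le2^{-4s^2/27}\le e^{-s^2/10}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{T:variance}]
Taking $C_\alpha\ge10$, the first bound of Theorem \ref{T:individual} holds
for all $s>0$. Therefore
\[
\var(\lambda_p)\le\E|\lambda_p-\tilde\lambda_p|^2
\le\frac1{D^2}\int_0^\infty4s\,e^{-s^2/(C_\alpha l)}\,\mathrm{d}s
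=\frac{2C_\alpha l}{D^2}.
\]
It remains to note that $l\le2\sqrt p$ and $D^2\ge(1-\alpha)n$.
\end{proof}

\end{document}
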